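# METRIC ENTROPY WITH INCLUSION FOR CLASSES OF SETS WITH SEPARATED DIFFERENCES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\mathscr C$ be a class of Borel sets in $\mathbf R^k$ whose members are pointwise limits of sequences from a countable subclass. Suppose that $C\setminus C'$ and $C'\setminus C$ have disjoint convex hulls for all $C,C'\in\mathscr C$. This is the property of balls used in Topsøe's proof, published by Gaenssler, that they form a Vapnik–Chervonenkis class.

We show that this property alone yields Dudley's condition on metric entropy with inclusion, for every law. For each $\eta>0$, the class is covered by $c(k,\eta)\,\varepsilon^{-a-\eta}$ brackets of measure $\varepsilon$, where $a=\max(k+1,2k-1)$. No parametrization is assumed. The exponent $a$ is optimal for $k\le2$; for $k\ge3$ the optimal exponent remains open.

Under the same countability condition, we obtain the optimal exponent $s+1$, again up to $\eta$, for classes on an ordered space in which differences of indicators change sign at most $s$ times. Applications concern homothets of a plane convex body, strongly mixing observations, and incidences between points and pseudo-parabolas.

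**1. Introduction and preliminaries.** Fix a probability space $(X,\mathscr B,\mu)$, a class $\mathscr C\subset\mathscr B$, and observations $\xi_1,\xi_2,\dots$ with law $\mu$, independent unless stated otherwise. The empirical $\mathscr C$-process is
$$\beta_n(C):=n^{-1/2}\sum_{i\le n}\big(1_C(\xi_i)-\mu(C)\big),\qquad C\in\mathscr C.$$

An *$\varepsilon$-bracket* is a pair $A\subset B$ in $\mathscr B$ with $\mu(B\setminus A)\le\varepsilon$; it covers the sets lying between $A$ and $B$. Let $N_{[\,]}(\varepsilon,\mathscr C,\mu)$ be the least number of $\varepsilon$-brackets covering $\mathscr C$. Dudley's number $N_I$ counts sets instead of pairs and uses a strict inequality, so that $N_I(\varepsilon,\mathscr C,\mu)\le 2N_{[\,]}(\varepsilon/2,\mathscr C,\mu)$. We use the following measurability condition:

(M) There is a countable $\mathscr D\subset\mathscr C$ such that each $1_C$, $C\in\mathscr C$, is the pointwise limit of a sequence $1_{D_n}$ with $D_n\in\mathscr D$.

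By Dudley [10], a class satisfying (M) is a $\mu$-Donsker class if
$$(\mathrm E_1)\qquad\int_0^1\big(\log N_I(x^2,\mathscr C,\mu)\big)^{1/2}dx<\infty .$$

Gaenssler [15] verified $(\mathrm E_1)$ for classes with a Lipschitz parametrization, under a regularity condition on $\mu$, and for lower orthants under every law. For balls under an arbitrary law he took another route. He gave Topsøe's proof that balls form a Vapnik–Chervonenkis class (VCC), which uses only Radon's theorem and the property ([15], (3.8))
$$(\mathrm T)\qquad \operatorname{Co}(C\setminus C')\cap\operatorname{Co}(C'\setminus C)=\emptyset\quad\text{for all }C,C'\in\mathscr C,$$
where Co denotes the convex hull.

We ask whether the two routes meet: *for classes satisfying* (M), *does* (T) *imply* $(\mathrm E_1)$ *for every law?*

The Vapnik–Chervonenkis property cannot settle this. A VCC satisfying (M) has finite bracketing numbers (Adams and Nobel [1]), but they may grow arbitrarily fast, even for a countable class that shatters no three points (van Handel [17], Proposition 1.7).

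We shall answer the question affirmatively, working with the following two notions.

(1.1) $\mathscr C$ is *separated in dimension $d$* if there is a map $v:X\to\mathbf R^d$ such that, for all $C,C'\in\mathscr C$ and every finite $E\subset X$, some $h\in\mathbf R^d$ satisfies
$$\langle h,v(x)\rangle>0\ \text{ on }E\cap(C\setminus C'),\qquad \langle h,v(x)\rangle<0\ \text{ on }E\cap(C'\setminus C).$$
Condition (T) in $\mathbf R^k$ is the case $v(x)=(1,x)$, $d=k+1$.

(1.2) $\mathscr C$ has *at most $d-1$ sign changes* if $X$ carries a linear order in which no $x_0<\dots<x_d$ lie alternately in $C\setminus C'$ and $C'\setminus C$, for any $C,C'\in\mathscr C$. For finite $X$ this is (1.1) with $v$ running along the moment curve.

Polynomial bracketing bounds that hold uniformly in $\mu$ are known for half-spaces (Braverman, Kol, Moran and Saxena [6]), for semi-algebraic classes (Dutta, Ghosh and Moran [12]), and, in the form of cutting lemmas, for families definable in distal structures (Chernikov, Galvin and Starchenko [9]). These results concern classes given by a formula with parameters. Conditions (1.1) and (1.2) only restrict pairs of members; see Example (3.1)(d).

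On finite sets, the classes (1.1) are the separated collections of Galashin and Postnikov [16]. Those of maximal size correspond to arrangements of pseudo-hyperplanes, but in general a separated collection is not contained in one of maximal size. For $d=2$ the duality theory of pseudo-lines [3] is available, so our interest is in $d\ge3$.

A class *shatters* $F$ if every subset of $F$ is the trace $C\cap F$ of a member. Under (1.1) or (1.2), no set of $d+1$ points is shattered. For (1.2) this is immediate. For (1.1) it is Topsøe's argument: take a nontrivial relation $\sum_{x\in F}\lambda_xv(x)=0$ and members with traces $\{\lambda>0\}$ and $\{\lambda<0\}$; then $\sum\lambda_x\langle h,v(x)\rangle>0$, which is absurd.

We need three known results, and only for finite $X$. The constant $c_0$ depends only on $d$.

(1.3) (Pajor [23].) *A class shatters at least as many sets as it has members. In particular, a class shattering no $d+1$ points has at most $(r+1)^d$ traces on $r$ points.*

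(1.4) (Haussler and Welzl [18], applied to symmetric differences.) *Let $\mathscr C$ shatter no $d+1$ points, let $0<\delta\le1$, and put $r=\lceil c_0\delta^{-1}\log(2/\delta)\rceil$. With probability at least $3/4$, any two members with the same trace on $\{\xi_1,\dots,\xi_r\}$ satisfy $\mu(C\triangle C')\le\delta$.*

(1.5) (The cutting lemma of Chazelle and Friedman [8]; for weights see [20].) *Let $d\ge2$, $L\ge1$, $Y\subset X$ and $v:Y\to\mathbf R^d$. Then $\mathbf R^d$ is covered by at most $c_0L^{d-1}$ sets $H$, for each of which*
$$\mu\{x\in Y:\ h\mapsto\operatorname{sgn}\langle h,v(x)\rangle\text{ is not constant on }H\}\le\mu(Y)/L.$$

To obtain this form, take a $(1/L)$-cutting in each of the $2d$ affine spaces $h_i=\pm1$. The sets $H$ are $\{0\}$ and the cones over the relatively open faces of the simplices.

**2. Bracketing numbers of separated classes.** Our main result is the following.

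(2.1) THEOREM. *Let $d\ge2$ and $\eta>0$. There is a constant $c=c(d,\eta)$ such that, for every probability space $(X,\mathscr B,\mu)$, every $\mathscr C\subset\mathscr B$ satisfying* (M), *and $0<\varepsilon\le1$:*

(i) *if $\mathscr C$ is separated in dimension $d$, then*
$$N_{[\,]}(\varepsilon,\mathscr C,\mu)\le c\,\varepsilon^{-\max(d,\,2d-3)-\eta};$$

(ii) *if $\mathscr C$ has at most $d-1$ sign changes, then*
$$N_{[\,]}(\varepsilon,\mathscr C,\mu)\le c\,\varepsilon^{-d-\eta}.$$

*In particular,* (M) *and* (T) *imply* $(\mathrm E_1)$ *for every law on $\mathbf R^k$.*

For a nonempty countable class $\mathscr G$ put $\Delta(\mathscr G):=\bigcup\mathscr G\setminus\bigcap\mathscr G$. Its *width* is $w(\mathscr G):=\mu(\Delta(\mathscr G))$, and its *diameter* is $\sup\{\mu(C\triangle C'):C,C'\in\mathscr G\}$.

It suffices to show, for finite $X$, that $\mathscr C$ can be partitioned into at most $N$ classes of width at most $\varepsilon$, where $N$ is the asserted bound. To see this, let $\mathscr D=\{D_1,D_2,\dots\}$ be as in (M). Choose a point in each nonempty atom of the algebra generated by $D_1,\dots,D_n$, and give it the mass of that atom. This preserves (1.1), (1.2) and all widths, so $D_1,\dots,D_n$ can be partitioned as required.

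A diagonal argument and monotone convergence now partition $\mathscr D$ into at most $N$ classes $\mathscr G$ of width at most $\varepsilon$. Each member of $\mathscr C$ is the limit of a sequence from a single $\mathscr G$, and therefore lies between $\bigcap\mathscr G$ and $\bigcup\mathscr G$.

*For the rest of this section $X$ is finite.*

By (1.4) it is easy to obtain classes of small diameter. Their width may still be $1$, as the class of singletons shows. The next lemma, which holds for arbitrary classes, describes how this can happen. Its minimax step is the one used by Bousquet, Lochet and Thomassé ([5], Lemma 4), following Fisher and Ryan.

(2.2) LEMMA. *Let $\mathscr G$ have diameter at most $\delta$, and let $C_0\in\mathscr G$. Partition $\Delta(\mathscr G)$ into $m$ blocks, each contained in $C_0$ or disjoint from it. Then there is a set $U$ with $\mu(U)\le m2^{m+1}\delta$ and the following property. Each $C\in\mathscr G$ has a "twin" $C'\in\mathscr G$ such that every block meeting $(C\triangle C_0)\setminus U$ meets both $C\setminus C'$ and $C'\setminus C$.*

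Proof. Replace each $C$ by $C\triangle C_0$. Within a block this either preserves or interchanges the two differences of any pair. We may thus assume that $C_0=\emptyset$ and that all members have measure at most $\delta$.

For a nonempty set $S$ of blocks, write $C\to C'$ if $C\cap B\subset C'$ for some $B\in S$. Let $\mathscr G_S$ consist of those $C$ such that, for every $C'\in\mathscr G$, either $C\to C'$ or $C'\to C$.

Suppose that $\mathscr G_S\neq\emptyset$. If $C,C'$ are drawn independently from any one law on $\mathscr G_S$, then $C\to C'$ with probability at least $1/2$. By the minimax theorem there is a law $p$ on $\mathscr G_S$ with
$$p\{C':C\to C'\}\ge1/2\quad\text{for all }C\in\mathscr G_S .$$
Put $U_S:=\{x:\ p\{C':x\in C'\}\ge1/(2m)\}$. Markov's inequality gives $\mu(U_S)\le2m\delta$. For each $C\in\mathscr G_S$, some $B\in S$ satisfies $p\{C':C\cap B\subset C'\}\ge1/(2m)$, and for this block $C\cap B\subset U_S$.

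Let $U$ be the union of the sets $U_S$. Given $C\in\mathscr G$, let $S$ be the set of blocks meeting $C\setminus U$. If $S=\emptyset$, any member is a twin. Otherwise the preceding paragraph shows that $C\notin\mathscr G_S$, which says exactly that $C$ has a twin. ∎

In what follows, $c_1$ and $c_2$ depend only on $d$, while $\delta_L\in(0,1]$ depends only on $d$ and on the integer $L\ge2$.

(2.3) LEMMA. *For suitable $c_1$ and $\delta_L$ the following holds. A class $\mathscr G$ that is separated in dimension $d$, has width at most $\theta$ and has diameter at most $\delta_L\theta$ can be partitioned into at most $c_1L^{d-1}$ classes of width at most $\theta/L$.*

Proof. Apply (1.5) to $Y=\Delta(\mathscr G)$, with $2L$ in place of $L$. We get sets $H_1,\dots,H_J$ with $J\le c_1L^{d-1}$, and corresponding exceptional sets $Z_i\subset Y$ of measure at most $\theta/(2L)$.

Fix $C_0\in\mathscr G$. Classify each $x\in Y$ by its membership in $C_0$ and, for every $i$, by whether $x\in Z_i$ and, if not, by its constant sign on $H_i$. This gives at most $2\cdot4^J$ blocks. For $\delta_L$ small enough, the set $U$ of (2.2) has measure at most $\theta/(2L)$.

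Let $C\in\mathscr G$, let $h$ separate $C$ from its twin as in (1.1), and choose $i$ with $h\in H_i$. On every block meeting $(C\triangle C_0)\setminus U$, the function $\langle h,v(\cdot)\rangle$ takes both signs, so the block lies in $Z_i$. Hence $C\triangle C_0\subset U\cup Z_i$. Grouping the members according to $i$ proves the lemma. ∎

To show that few classes need this treatment, we count close pairs. The induction is modelled on the proof of the zone theorem by Edelsbrunner, Seidel and Sharir [13].

(2.4) LEMMA. *Let $e_d(n)$ be the largest possible number of unordered pairs $\{C,C'\}$ with $|C\triangle C'|=2$ in a class on $n$ points that is separated in dimension $d$. For $d,n\ge2$,*
$$z_d(n):=\frac{e_d(n)}{n(n-1)}\le n^{d-2}(1+\log n).$$

Proof. For $d=1$ the sets $C\triangle\{v<0\}$ form a chain. Hence $e_1(n)\le n-1$ and $z_1(n)\le1/n$. Also $z_d(2)\le1$ for every $d$.

Let $d\ge2$ and $n\ge3$, and fix a point $x$. On the remaining points consider
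$$\mathscr C':=\{C\setminus\{x\}:C\in\mathscr C\},\qquad\mathscr C'':=\{A:\ x\notin A,\ A\in\mathscr C,\ A\cup\{x\}\in\mathscr C\}.$$
The first class is separated in dimension $d$. We claim that the second is separated in dimension $d-1$.

If $\mathscr C''$ is nonempty, then $v(x)\ne0$. For $A,A'\in\mathscr C''$, choose $h_1$ for the pair $(A\cup\{x\},A')$ and $h_2$ for the pair $(A,A'\cup\{x\})$. Both separate $A$ from $A'$, and $\langle h_1,v(x)\rangle>0>\langle h_2,v(x)\rangle$. Some positive combination of them is orthogonal to $v(x)$. So the projection of $v$ onto $v(x)^\perp$ proves the claim.

Deleting $x$ maps the counted pairs with $x\notin C\triangle C'$ to counted pairs of $\mathscr C'$. An image has at most two preimages, and has two only if it is a pair of $\mathscr C''$. Summing over $x$ gives
$$(n-2)\,e_d(n)\le n\big(e_d(n-1)+e_{d-1}(n-1)\big),$$
that is, $z_d(n)\le z_d(n-1)+z_{d-1}(n-1)$. Thus $z_2(n)\le1+\log n$, and the assertion follows by induction on $d$. ∎

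Proof of Theorem (2.1)(i). Assume that $\eta\le1$, and fix $L$ with $L^\eta\ge c_1$.

Consider a separated class of width $w>\varepsilon$ and diameter at most $\delta:=\delta_L\varepsilon$. Apply (2.3) repeatedly, with $\theta=w,\,w/L,\dots$, as long as $\theta>\varepsilon$. After $\lceil\log_L(w/\varepsilon)\rceil$ rounds we have at most
$$(+)\qquad (Lw/\varepsilon)^{d-1+\eta}\le L^d\varepsilon^{-b}w^2,\qquad b:=\max(2,\,d-1+\eta),$$
classes of width at most $\varepsilon$.

Take $r$ as in (1.4), and divide $\mathscr C$ into *cells* according to the trace on $\xi_1,\dots,\xi_r$. Let $W$ be the sum of the squared widths of the cells. Then $EW$ is the expected number of cells $\mathscr G$ for which both $\xi_{r+1}$ and $\xi_{r+2}$ lie in $\Delta(\mathscr G)$.

A subset of $\{0,1\}^2$ on which neither coordinate is constant contains two opposite corners. So such a cell contains two members that differ at both new points. Now the class
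$$\big\{\{i\le r+2:\xi_i\in C\}:C\in\mathscr C\big\}$$
is separated by the map $i\mapsto v(\xi_i)$. Each such cell supplies a different pair in this class with symmetric difference $\{r+1,r+2\}$. By exchangeability,
$$EW\le e_d(r+2)\Big/\binom{r+2}2=2z_d(r+2).$$

By Markov's inequality and (1.4), there is a sample for which $W\le4z_d(r+2)$ and all cells have diameter at most $\delta$. Keep the cells of width at most $\varepsilon$, and subdivide the others. By (1.3), $(+)$ and (2.4), the number of resulting classes is at most
$$(r+1)^d+4L^d\varepsilon^{-b}(r+2)^{d-2}\big(1+\log(r+2)\big).$$
Here $r=O(\varepsilon^{-1}\log(2/\varepsilon))$ and $b+d-2\le\max(d,2d-3)+\eta$. This proves (i) with $2\eta$ in place of $\eta$, which suffices. ∎

That proof pays separately for reducing the diameter and for reducing the width. For (ii) we account for both together, by keeping track of shattered sets. They play a role similar to that of the vertices in Chazelle's hierarchical cuttings [7].

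(2.5) LEMMA. *For suitable $c_2$ and $\delta_L$ the following holds. Let $\mathscr G$ have at most $d-1$ sign changes, width at most $\theta$ and diameter at most $\delta_L\theta$. Then $\mathscr G$ can be partitioned into classes of width at most $\theta/L$ in such a way that every set $F$ with $|F|\le d$ is shattered by at most $c_2L^{d-|F|}$ of them.*

Proof. Divide $Y=\Delta(\mathscr G)$ greedily into consecutive intervals, each of which is a single point or has measure at most $\theta/(dL)$. Two consecutive intervals have total measure above $\theta/(dL)$, so their number $q$ is at most $2dL$.

Fix $C_0\in\mathscr G$, and take as blocks the nonempty sets $I\cap C_0$ and $I\setminus C_0$, where $I$ runs through the intervals. For $\delta_L$ small enough, (2.2) gives a set $U$ with $\mu(U)\le\theta/(dL)$. The *pattern* of $C$ is the set of blocks meeting $(C\triangle C_0)\setminus U$. We partition $\mathscr G$ according to the pattern.

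Let $C'$ be a twin of $C$. Then $1_C-1_{C'}$ changes sign inside every interval that contains a block of the pattern of $C$. There are at most $d-1$ such intervals, and none is a single point. All members with this pattern agree with $C_0$ outside these intervals and $U$. Their class therefore has width at most $\theta/L$.

Now let $|F|=j\le d$. We may assume that $F\subset Y$, since otherwise $F$ is not shattered. Let $\Pi$ be the family of patterns whose classes shatter $F$, regarded as a class of sets of blocks. Call an interval *free* if it misses $F$. We claim that $\Pi$ cannot shatter $d-j+1$ blocks lying in distinct free intervals.

Suppose that it does. These blocks and the points of $F$ form $d+1$ linearly ordered objects. Give them alternating signs.

Observe that if $C,C'$ have patterns $\pi,\pi'$ and $B\in\pi\setminus\pi'$, then at some point of $B\setminus U$ the set $C$ differs from $C_0$ while $C'$ does not. At that point $1_C-1_{C'}$ equals $+1$ if $B\cap C_0=\emptyset$, and $-1$ if $B\subset C_0$. For $B\in\pi'\setminus\pi$ these signs are reversed.

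We can therefore choose $\pi,\pi'\in\Pi$ such that $1_C-1_{C'}$ takes the prescribed sign somewhere in each selected block, for *all* $C,C'$ with these patterns. Both classes shatter $F$, so $C$ and $C'$ can be chosen to give the prescribed signs on $F$ as well. This contradicts (1.2) and proves the claim.

Thus a set shattered by $\Pi$ involves at most $d-j$ free intervals, besides the at most $j$ other intervals. Each interval contains at most two blocks, so (1.3) gives
$$|\Pi|\le4^j(3q+1)^{d-j}\le(28d)^dL^{d-j}.\qquad∎$$

Proof of Theorem (2.1)(ii). Fix $L$ with $L^\eta\ge c_2$. By (1.4) there are sets $R_t$, $t\ge0$, with $|R_t|\le c'(t+1)L^t$, such that members with the same trace on $R_t$ satisfy $\mu(C\triangle C')\le\delta_LL^{-t}$. Here $c'$ depends only on $d$ and $L$.

We construct partitions $\mathfrak P_t$ of $\mathscr C$ into classes of width at most $L^{-t}$, starting from $\mathfrak P_0=\{\mathscr C\}$. To obtain $\mathfrak P_{t+1}$, divide each class of $\mathfrak P_t$ into cells according to the trace on $R_t$, and apply (2.5) to each cell with $\theta=L^{-t}$.

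Let $N_t(F)$ be the number of classes of $\mathfrak P_t$ that shatter $F$. Then $N_t(\emptyset)=|\mathfrak P_t|$, and $N_t(F)=0$ for $|F|>d$.

Fix $\mathscr G\in\mathfrak P_t$, and consider the traces on $R_t$ of those of its cells that shatter $F$. There are none if $F$ meets $R_t$. If these traces shatter $F'\subset R_t$, then $\mathscr G$ shatters $F\cup F'$. By (1.3), the number of such cells is thus at most the number of $F'\subset R_t\setminus F$ for which $\mathscr G$ shatters $F\cup F'$. A part of a cell shatters $F$ only if the cell does. Hence (2.5) gives, for $|F|=j\le d$,
$$N_{t+1}(F)\le c_2L^{d-j}\sum_{F'\subset R_t\setminus F}N_t(F\cup F').$$

Put $A_t:=1+\sum_{s<t}|R_s|L^{-s}$. We claim that
$$N_t(F)\le c_2^t\,(L^tA_t)^{d-|F|}\qquad(|F|\le d).$$
This is clear for $t=0$. If it holds for $t$, then
$$\begin{aligned}N_{t+1}(F)&\le c_2^{t+1}L^{d-j}\sum_{i=0}^{d-j}|R_t|^i(L^tA_t)^{d-j-i}\\&\le c_2^{t+1}L^{d-j}\big(L^tA_t+|R_t|\big)^{d-j}=c_2^{t+1}(L^{t+1}A_{t+1})^{d-j}.\end{aligned}$$

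Finally take $F=\emptyset$ and $t=\lceil\log_L(1/\varepsilon)\rceil$. Since $A_t\le1+c't^2$, we obtain
$$|\mathfrak P_t|\le L^{(d+\eta)t}(1+c't^2)^d=O(\varepsilon^{-d-2\eta}).\qquad∎$$

**3. Some separated classes and their empirical processes.** We begin with examples, the first of which shows how far Theorem (2.1) is sharp.

(3.1) Examples. (a) Consider the balls in $\mathbf R^{d-1}$ under the uniform law on the unit cube; they satisfy (1.1). Consider also the subgraphs of polynomials of degree less than $d$ under the uniform law on the unit square; they satisfy (1.2) for the lexicographic order.

In both cases $\mu(C_z\triangle C_{z'})$ is at least a constant times $|z-z'|$ on some open set of parameters in $\mathbf R^d$. So $N_{[\,]}$ and $N_I$ are at least of order $\varepsilon^{-d}$. Up to $\eta$, the exponent in (ii) is therefore optimal for all $d$, and the exponent in (i) is optimal for $d\le3$.

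(b) Let $K\subset\mathbf R^2$ be compact and convex with nonempty interior, and let $\mathscr C=\{z+\lambda K:z\in\mathbf R^2,\ \lambda>0\}$. Then
$$N_{[\,]}(\varepsilon,\mathscr C,\mu)\le c(\eta)\,\varepsilon^{-3-\eta}\quad\text{for all }K\text{ and all }\mu .$$

Condition (M) follows by approximation from outside with rational parameters. To check (T), let $C'$ be the image of $C$ under a translation, or under a dilation of ratio greater than $1$ with centre $o$. If $o\in C$, the sets are nested. If $o\notin C$, send a line through $o$ that misses both sets to infinity by a projective map.

In suitable coordinates the two convex sets now meet the same vertical lines, and on each line the section of $C'$ begins and ends no lower than that of $C$. On its vertical line, a point of $C\setminus C'$ thus lies strictly below $C'$, and a point of $C'\setminus C$ lies strictly above $C$.

If (T) failed, at most four points would witness this, by Kirchberger's theorem. By convexity, no point of one difference lies in the hull of the other. So a segment with ends in $C\setminus C'$ would meet a segment with ends in $C'\setminus C$, and neither could be vertical. But at each end of their common horizontal range one of them has an endpoint, and there the first lies strictly below the second. Hence they are disjoint, and (T) holds.

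For $k=2$, the entropy condition in Example (2.4)(c) of [15] therefore holds without a compact parameter set and without a bounded density. For $k\ge3$ no bound uniform in $\mu$ is possible in general, because the translates of a convex body need not form a VCC (Naszódi and Taschuk [21]).

(c) Let $\mathscr F$ be a class of Borel functions $\mathbf R\to[0,1]$, each a pointwise limit of a sequence from a countable subclass. Suppose that all differences $f-g$ change sign at most $s\ge1$ times. Then, for every law $\mu$, the class $\mathscr F$ is covered by $c(s,\eta)\,\varepsilon^{-s-1-\eta}$ brackets of $L^1(\mu)$-size $\varepsilon$. No continuity is needed.

To see this, apply (ii) to the subgraphs of the countable subclass, with the lexicographic order and the product of $\mu$ with Lebesgue measure. Then take the infimum and supremum of the functions in each bracket.

(d) Separated classes cannot in general be represented by half-spaces of bounded dimension. We use a known counting argument (cf. [14]). Take $n$ points and $n$ non-vertical lines with $\Omega(n^{4/3})$ incidences. To each line assign the points below it, together with an arbitrary subset of the points on it.

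With the points ordered by abscissa, every class so obtained has at most one sign change. This gives $2^{\Omega(n^{4/3})}$ membership matrices. By Warren's theorem [25], only $2^{O(Dn\log n)}$ such matrices arise from points and half-spaces in $\mathbf R^D$.

Polynomial bracketing also gives limit theorems for dependent observations.

(3.2) COROLLARY. *Let $\mathscr C$ be as in Theorem* (2.1). *Put $a=\max(d,2d-3)$ in case* (i) *and $a=d$ in case* (ii). *Let $(\xi_i)$ be strictly stationary, with an arbitrary marginal law $\mu$ and with strong mixing coefficients satisfying*
$$\sum_n n^{4a}\alpha(n)^{1/(2a+2)}<\infty .$$
*Then $\beta_n$ converges in law in $\ell^\infty(\mathscr C)$ to a centred Gaussian process.*

Proof. By Theorem 2.2 of Andrews and Pollard [4], $\beta_n$ is asymptotically equicontinuous for the $L^2(\mu)$-distance if, for some even $Q\ge2$ and some $\gamma>0$,
$$\sum_n n^{Q-2}\alpha(n)^{\gamma/(Q+\gamma)}<\infty\quad\text{and}\quad\int_0^1x^{-\gamma/(2+\gamma)}N_{[\,]}(x^2,\mathscr C,\mu)^{1/Q}dx<\infty .$$
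Take $\gamma=2$ and $Q=4a+2$, and use (2.1) with $\eta<1/2$. The class is totally bounded. The finite-dimensional laws converge by Ibragimov's central limit theorem for bounded variables, since $\sum\alpha(n)<\infty$. ∎

The optimal exponent has a consequence in combinatorial geometry. *Pseudo-parabolas* are graphs of continuous functions on $\mathbf R$, any two of which meet at most twice and cross wherever they meet. The number $I$ of incidences between $m$ points and $n$ pseudo-parabolas is known to satisfy
$$(*)\quad I=O(m^{2/3}n^{2/3}+m+n^{3/2}\log 2n),\qquad(**)\quad I=O(m^{3/5}n^{4/5}+m+n).$$
The first bound combines Marcus and Tardos [19] with Székely's method [24]; the second is due to Pach and Sharir [22].

To our knowledge, the following stronger bound has been available only for curves with a three-parameter algebraic representation (see [2], [19]). The usual proof decomposes the parameter space, and Theorem (2.1) replaces that step.

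(3.3) COROLLARY. *For arbitrary pseudo-parabolas and every $\eta>0$,*
$$I=O_\eta\big(m^{2/3}n^{2/3}+m^{6/11}n^{9/11+\eta}+m+n\big).$$

Proof. By $(*)$ and $(**)$ we may assume that $n^{1/3}\le m\le n^{5/4}$. Put $M:=m^{6/11}n^{9/11}$ and $r:=n^{5/11}m^{-4/11}$, so that $1\le r^3\le n\le M$.

Let $X$ consist of two copies of each point, ordered by abscissa, with the uniform law. To a curve assign the first copies of the points strictly below it and the second copies of the points on or below it. This class has at most two sign changes.

By (ii), the curves split into $O(r^{3+\eta})$ bundles. For each bundle, apart from at most $2m/r$ exceptional points, every point lies on all of its curves or on none. After subdividing, we may also assume that each bundle has at most $2n/r^3$ curves. By $(*)$, the exceptional points contribute
$$O\big(r^\eta\,(m^{2/3}n^{2/3}r^{1/3}+mr^2+n^{3/2}r^{-3/2}\log 2n)\big)=O(r^\eta M\log 2n)$$
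incidences in total.

A bundle of two or more curves has at most two common points, so such bundles contribute at most $2n$ further incidences. The bundles consisting of one curve contain $O(r^{3+\eta})$ curves altogether. By $(**)$ they contribute $O(r^\eta(m^{3/5}r^{12/5}+m+r^3))=O(r^\eta M)$. Since $r\le n^{1/3}$, the assertion follows. ∎

(3.4) Remarks. Some condition like (M) is needed, as the example of Durst and Dudley [11] shows. Under the continuum hypothesis, $[0,1]$ is the union of a chain of countable sets. A chain satisfies (T). In any finite cover of this chain by brackets, some bracket has a countable lower set and an upper set containing $[0,1]$, so it has Lebesgue measure $1$.

Two questions remain open. We do not know whether the factor $\varepsilon^{-\eta}$ can be removed. Nor have we determined the optimal exponent in (i) for $d\ge4$: it lies between $d$ and $2d-3$, and part (ii) suggests the value $d$.

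## References

[1] T. M. Adams and A. B. Nobel, *Uniform approximation of Vapnik–Chervonenkis classes*, Bernoulli 18 (2012), p. 1310–1319.

[2] P. K. Agarwal, E. Nevo, J. Pach, R. Pinchasi, M. Sharir and S. Smorodinsky, *Lenses in arrangements of pseudo-circles and their applications*, J. ACM 51 (2004), p. 139–186.

[3] P. K. Agarwal and M. Sharir, *Pseudo-line arrangements: duality, algorithms, and applications*, SIAM J. Comput. 34 (2005), p. 526–552.

[4] D. W. K. Andrews and D. Pollard, *An introduction to functional central limit theorems for dependent stochastic processes*, Internat. Statist. Rev. 62 (1994), p. 119–132.

[5] N. Bousquet, W. Lochet and S. Thomassé, *A proof of the Erdős–Sands–Sauer–Woodrow conjecture*, J. Combin. Theory Ser. B 137 (2019), p. 316–319; arXiv:1703.08123.

[6] M. Braverman, G. Kol, S. Moran and R. R. Saxena, *Convex set disjointness, distributed learning of halfspaces, and LP feasibility*, arXiv:1909.03547.

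[7] B. Chazelle, *Cutting hyperplanes for divide-and-conquer*, Discrete Comput. Geom. 9 (1993), p. 145–158.

[8] B. Chazelle and J. Friedman, *A deterministic view of random sampling and its use in geometry*, Combinatorica 10 (1990), p. 229–249.

[9] A. Chernikov, D. Galvin and S. Starchenko, *Cutting lemma and Zarankiewicz's problem in distal structures*, Selecta Math. 26 (2020), article 25.

[10] R. M. Dudley, *Central limit theorems for empirical measures*, Ann. Probability 6 (1978), p. 899–929.

[11] M. Durst and R. M. Dudley, *Empirical processes, Vapnik–Chervonenkis classes and Poisson processes*, Probab. Math. Statist. 1 (1980), p. 109–115.

[12] K. Dutta, A. Ghosh and S. Moran, *Uniform brackets, containers, and combinatorial Macbeath regions*, ITCS 2022, LIPIcs 215, article 59.

[13] H. Edelsbrunner, R. Seidel and M. Sharir, *On the zone theorem for hyperplane arrangements*, SIAM J. Comput. 22 (1993), p. 418–429.

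[14] J. Fox, J. Pach and A. Suk, *Enumeration of intersection graphs of $x$-monotone curves*, Proc. Graph Drawing and Network Visualization, 2024.

[15] P. Gaenssler, *Limit theorems for empirical processes indexed by classes of sets allowing a finite-dimensional parametrization*, Probab. Math. Statist. 4 (1984), p. 1–12.

[16] P. Galashin and A. Postnikov, *Purity and separation for oriented matroids*, arXiv:1708.01329.

[17] R. van Handel, *The universal Glivenko–Cantelli property*, Probab. Theory Related Fields 155 (2013), p. 911–934.

[18] D. Haussler and E. Welzl, *$\varepsilon$-nets and simplex range queries*, Discrete Comput. Geom. 2 (1987), p. 127–151.

[19] A. Marcus and G. Tardos, *Intersection reverse sequences and geometric applications*, J. Combin. Theory Ser. A 113 (2006), p. 675–691.

[20] J. Matoušek, *Cutting hyperplane arrangements*, Discrete Comput. Geom. 6 (1991), p. 385–406.

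[21] M. Naszódi and S. Taschuk, *On the transversal number and VC-dimension of families of positive homothets of a convex body*, Discrete Math. 310 (2010), p. 77–82.

[22] J. Pach and M. Sharir, *On the number of incidences between points and curves*, Combin. Probab. Comput. 7 (1998), p. 121–127.

[23] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris 1985.

[24] L. A. Székely, *Crossing numbers and hard Erdős problems in discrete geometry*, Combin. Probab. Comput. 6 (1997), p. 353–358.

[25] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. 133 (1968), p. 167–178.
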